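# The Dirac Sea at the Chiral Transition in Random Matrix Models of QCD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the angles between the interacting and the free Dirac sea in quenched chiral random matrix models at nonzero temperature. Up to a factor of two, they are the eigenphases of the unitary polar factor of the off-diagonal block of the Dirac operator. The random part may be any bi-unitarily invariant ensemble of bounded norm, and the deterministic part any positive matrix with bounded norm and inverse, provided both have limiting spectral distributions. We prove that the limiting eigenphase distribution covers the whole circle for $T<T_c$ and has a gap around $\pi$ for $T>T_c$. Here $T_c$ is the temperature above which the Dirac spectrum stays gapped. For the Gaussian model with the lowest Matsubara frequency we find the eigenphase density exactly at every temperature. Above $T_c$ its edge satisfies $\cos^4(\theta_*/2)=1-T_c^2/T^2$. At $T_c$ it vanishes as $|\pi-\theta|^7$, and below $T_c$ its value at $\pi$ tends to zero as $(T_c-T)^{7/4}$.

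## 1 Introduction

Chiral random matrices with a deterministic shift have served for thirty years as models of chiral symmetry restoration [1]. In the simplest of them, the off-diagonal block of the Dirac operator is $C+\pi T$, where $C$ is a complex Gaussian matrix. Jackson, Şener and Verbaarschot [2] and Guhr and Wettig [3] showed that, below the critical temperature, the shift only rescales the correlations of the smallest eigenvalues. This has since been extended to dynamical quarks [4] and to non-Gaussian matrix elements [5].

These results concern the singular values of the block. The shift also breaks unitary invariance, so the unitary factor $W$ in the polar decomposition of the block is no longer Haar distributed. This factor has a simple meaning. Its eigenphases $\theta_j$ give the principal angles $|\theta_j|/2$ between the negative spectral subspace of the Dirac operator, which we call the Dirac sea, and that of the operator with $C=0$. An eigenphase at $\pi$ is a state of the interacting sea that is orthogonal to the entire free sea.

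At zero temperature the eigenphases are uniformly distributed, and at high temperature they gather near zero. In between, a gap must open at $\pi$, as it does in the model of Gross, Witten and Wadia [6]. We ask whether this happens at the chiral transition or at some other temperature.

Perturbation bounds do not decide the question. For the Gaussian model, the Davis–Kahan theorem [7] gives a gap for $T>2T_c$, and positivity of the Hermitian part of the block gives one for $T>\sqrt2\,T_c$. The closest earlier work is that of Allez and Bouchaud [8] on eigenspaces under Gaussian perturbations. They obtained the mean square overlaps of eigenvectors at any coupling, which fix one moment of the angle distribution, and they treated the angles themselves for weak perturbations. Also, at fixed singular values, $W$ in the Gaussian model follows the external field ensemble whose free energy was found by Brézin and Gross [9]. We know of no earlier determination of the eigenphase distribution of $W$ or of its support.

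Our first aim is to show that the two transitions coincide (Theorems 1 and 2). This holds for every bounded bi-unitarily invariant ensemble and any finite set of Matsubara frequencies, under the convergence assumptions of section 2. The coincidence thus survives invariant and non-invariant deformations applied together. Our second aim is to solve the Gaussian model with the lowest frequency exactly (Theorem 3). Its critical density has a zero of order seven, whereas that of the Gross–Witten–Wadia model has a zero of order two. All results are quenched and refer to the limit $N\to\infty$.

Section 2 defines the model. In section 3 we establish the gap above $T_c$ by means of a boundary value problem in an extra dimension. In section 4 we exclude a gap below $T_c$ by a spectral flow argument. The moments of the Gaussian model are derived in section 5 and converted into a density in section 6. Two integrals are evaluated in the appendix.

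## 2 The random matrix model and its eigenphases

The Dirac operator is

$$
D=D_0+Y,\qquad D_0=\gamma_0A,\qquad \gamma_0=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&C\\C^\dagger&0\end{pmatrix},
\tag{1}
$$

with blocks of size $N\times N$. We make the following assumptions throughout.

* $A$ is deterministic and positive definite.
* $C=U_1\Lambda U_2^\dagger$, where $U_1,U_2$ are Haar unitaries, $\Lambda\ge0$ is diagonal, and the three are independent.
* Almost surely, the norms of $A$, $A^{-1}$ and $\Lambda$ stay bounded, and the spectral distributions of $A$ and $\Lambda$ converge to nonrandom limits. The limit for $\Lambda$ is not concentrated at zero.

We say that there are *no outliers* if, in addition, the largest distance from an eigenvalue of $A$ or $\Lambda$ to the corresponding limiting support tends to zero almost surely. In the model of [2], $C$ is Gaussian and $A$ contains the frequencies $(2l-1)\pi T$, whose signs can be absorbed into $C$. That model has no outliers.

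The matrix $X=A+C$ is almost surely invertible. Write $X=WP$ with $W$ unitary and $P>0$, and let $e^{i\theta_j}$, $-\pi<\theta_j\le\pi$, be the eigenvalues of $W$. The negative spectral subspace of $D$ consists of the vectors $(W\chi,-\chi)$, and that of $D_0$ consists of the vectors $(\chi,-\chi)$. Their overlap matrix is $(1+W)/2$, with singular values $\cos(\theta_j/2)$.

By asymptotic freeness [10], normalized traces of polynomials in $A,C,C^\dagger$ converge almost surely to those of operators $a,c,c^*$ in a von Neumann algebra with a faithful trace $\tau$. Here $c=u_1\ell u_2^*$, the $u_i$ are Haar unitaries, $\ell\geq 0$, and $a,\ell,u_1,u_2$ are free. If there are no outliers, the operator norms of such polynomials converge as well [11]. We put $x=a+c=w|x|$ and $\|b\|_2^2=\tau(b^*b)$. We keep the symbols $D,D_0,Y$ for the limiting operators, and also write $\tau$ for the normalized trace on $2\times2$ block matrices.

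The operators $D_0$ and $Y$ are free. To see this, write $Y=U\gamma_0\ell\,U^*$ with $U=\mathrm{diag}(u_1,u_2)$. A traceless function of $\gamma_0a$ or of $\gamma_0\ell$ has traceless diagonal entries. An alternating product of traceless functions of $D_0$ and $Y$ therefore expands into words in which every coefficient standing between some $u_i$ and its inverse is traceless. Such words have zero trace.

By subordination [12], $\tau(z-D)^{-1}=\tau(\omega(z)-D_0)^{-1}$ for an analytic self-map $\omega$ of the upper half-plane. Since $D_0$ and $Y$ have symmetric laws, $\omega$ preserves the imaginary axis. Hence

$$
v(\eta):=\tau\,\frac{\eta}{x^*x+\eta^2}\le\frac12\|a^{-1}\|,\qquad \eta>0 .
\tag{2}
$$

In particular $x$ has no kernel, and $w$ is unitary. Moreover,

$$
b:=x(x^*x+\eta^2)^{-1/2}\qquad\text{satisfies}\qquad \|w-b\|_2^2\le\eta\, v(\eta)=O(\eta).
\tag{3}
$$

The first inequality in (3) also holds for matrices. Letting $N\to\infty$ and then $\eta\to0$, we see that traces of polynomials in $W,W^\dagger,P$ converge to those in $w,w^*,|x|$. Thus the empirical distribution of the $\theta_j$ converges almost surely to the spectral distribution $\mu$ of $w$.

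The reduced temperature is

$$
t=\frac{1}{\|c\|_2\,\|a^{-1}\|_2}.
\tag{4}
$$

When $A$ is proportional to $T$, we write $t=T/T_c$. For $t>1$ the operator $D$ is invertible. For $t<1$ the chiral condensate $v(0+)$ is positive whenever $\|c^{-1}\|_2\|a\|_2>1$, and so in every ensemble that has a condensate at zero temperature [13, 14]. The last fact identifies $T_c$ with the chiral transition, but is not needed in the proofs. For the weight $e^{-N\Sigma^2\mathrm{Tr}\,C^\dagger C}$ and $A=\pi T$, (4) gives $t=\pi T\Sigma$.

## 3 The gap for $T>T_c$

Let $t>1$. Rescaling $x$ does not change $w$, so we take $\|c\|_2=1$ and $r:=\|a^{-1}\|_2<1$. Put $\Pi_\pm=(1\pm\gamma_0)/2$.

An eigenphase at $\pi$ corresponds to a decaying solution of $(\partial_s+D)\Psi=0$ on the half-line $s>0$ with $\Pi_+\Psi(0)=0$. This is the correspondence behind domain wall and overlap fermions [15]. We will replace $\partial_s$ by an arbitrary $n\times n$ matrix $Q$ with $Q+Q^*\ge0$, and prove that

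$$
L_Q=Q\otimes\Pi_+-Q^*\otimes\Pi_-+1\otimes D\qquad\text{satisfies}\qquad\|L_Q^{-1}\|\le K,
\tag{5}
$$

with $K$ independent of $n$ and $Q$. The factorization used for this purpose comes from the work of Haagerup and Lehner on free sums [16]. What carries it all the way to $t=1$ is a pair of matching bounds, (7) and (9) below. They involve the function

$$
\varphi_r(g)=\frac r2+\sqrt{\frac{r^2}4-g^2},\qquad \varphi_r^2+g^2=r\varphi_r .
$$

We suppress tensor products. We write $\mathsf E=\mathrm{id}\otimes\tau$ for the expectation onto $n\times n$ matrices. Matrix-valued functions of $D_0$ and of $Y$ are free with respect to $\mathsf E$.

We start with the deterministic part. For a Hermitian $n\times n$ matrix $\Gamma$, set

$$
M=(Q\Pi_+-Q^*\Pi_-+D_0+i\Gamma)^{-1}=\Pi_+m-\Pi_-m^*,\qquad m=(a+Q+i\Gamma)^{-1}.
$$

Then $\|M\|\le\|a^{-1}\|$, and $\mathsf EM=-ig$ with $g$ Hermitian. The contraction semigroup $e^{-s(Q+i\Gamma)}$ has a unitary dilation [17]. This means that it equals $\mathcal J^*e^{-is\Omega}\mathcal J$, with $\mathcal J$ an isometry and $\Omega$ self-adjoint. Therefore $m=\mathcal J^*(a+i\Omega)^{-1}\mathcal J$. With $\sigma(y)=\tau(a^2+y^2)^{-1}$ we get

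$$
g=\mathcal J^*\Omega\,\sigma(\Omega)\mathcal J,\qquad \mathsf EM^*M=\mathsf EMM^*\le S:=\mathcal J^*\sigma(\Omega)\mathcal J .
$$

Jensen's inequality in the variable $a^{-2}$ gives $\sigma(y)\le r^2/(1+r^2y^2)$. Equivalently,

$$
(\sigma/r-r/2)^2+(y\sigma)^2\le r^2/4 .
$$

Since $(\mathcal J^*B\mathcal J)^2\le\mathcal J^*B^2\mathcal J$ for bounded self-adjoint $B$, it follows that

$$
(S/r-r/2)^2+g^2\le r^2/4 .
\tag{6}
$$

Thus $\|g\|\le r/2$, and operator monotonicity of the square root gives $S\le r\varphi_r(g)$. The centered part $M_0=M+ig$ consequently obeys

$$
\mathsf EM_0^*M_0=\mathsf EM_0M_0^*\le S-g^2\le\varphi_r(g)^2 .
\tag{7}
$$

We turn to the random part. For a real number $g$ with $|g|\le r/2$, consider the equation

$$
\tau\,\frac{\beta}{\beta^2+g^2Y^2}=1 .
\tag{8}
$$

The left side is at most one at $\beta=1$. By Jensen's inequality and $\tau Y^2=1$, it is at least one at $\beta=\varphi_1(g)>1/2$. At any solution $\beta>1/2$ its derivative in $\beta$ is at most $1/\beta-2<0$. Hence there is exactly one solution $\beta(g)\in[\varphi_1(g),1]$. It is analytic in $g^2$, and $\beta(0)=1$. Define

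$$
\Gamma(g)=\frac{1-\beta(g)}g,\qquad V=\frac{Y-i\Gamma(g)}{\beta(g)-igY},
$$

with $\Gamma(0)=0$. Then $igV=(\beta-igY)^{-1}-1$. Equation (8) and the symmetry of the law of $Y$ give

$$
\tau V=0,\qquad \tau|V|^2=\frac{1/\beta-1}{g^2}\le\frac1{\varphi_1(g)^2}.
\tag{9}
$$

The case $g=0$ follows by continuity.

The two constructions can now be matched. The map that sends a Hermitian matrix $g$ to $i\,\mathsf EM$, computed with $\Gamma=\Gamma(g)$, is continuous and takes the ball $\|g\|\le r/2$ into itself. By Brouwer's theorem it has a fixed point $g$. Define $\beta$ and $V$ at this matrix by functional calculus. Then $V$ is normal, commutes with $g$, and has $\mathsf EV=0$. Furthermore,

$$
ML_Q=1+(M_0-ig)(Y-i\Gamma)=(1+M_0V)(\beta-igY).
\tag{10}
$$

The inverse of the last factor has norm at most two. It remains to invert $1+M_0V$.

Let $\|B\|_{\rm c}=\|\mathsf EB^*B\|^{1/2}$ and $\|B\|_{\rm r}=\|B^*\|_{\rm c}$. For centered elements $B_j$ taken alternately from two algebras that are free with respect to $\mathsf E$, one has the Haagerup inequality [18]

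$$
\|B_1\cdots B_l\|\le\sum_{j=0}^l\|B_1\cdots B_j\|_{\rm c}\|B_{j+1}\cdots B_l\|_{\rm r}
+\sum_{j=1}^l\|B_1\cdots B_{j-1}\|_{\rm c}\|B_j\|\,\|B_{j+1}\cdots B_l\|_{\rm r}.
\tag{11}
$$

Indeed, on the free product Fock space each $B_j$ splits into a creating, a length preserving and an annihilating part. Only normally ordered products with at most one length preserving factor survive.

By freeness, the expectations in the row and column norms are evaluated by nesting, from the inside out. Equations (7) and (9), together with $\varphi_r\le r\varphi_1$, give

$$
\mathsf E\big[V^*\,\mathsf E(M_0^*M_0)\,V\big]\le r^2,\qquad \mathsf E\big[V\,\mathsf E(M_0M_0^*)\,V^*\big]\le r^2 .
$$

Each pair $M_0V$ in a column norm, and each pair $VM_0$ in a row norm, therefore contributes at most a factor $r$. When (11) is applied to $(M_0V)^k$, at most four letters in each term are left unpaired. The norms of $M_0$ and $V$ are bounded independently of $n$ and $Q$, so

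$$
\|(M_0V)^k\|\le K'(4k+1)\,r^{k}
$$

with $K'$ independent of $n$ and $Q$. The Neumann series converges, and (5) follows from (10).

The choice $Q=0$ shows that $D$ is invertible. Next choose $(Q\psi)_j=(\psi_j-\psi_{j-1})/\delta$ for $j=1,\dots,n$, with $\psi_0=0$. Let $\Psi$ be a smooth vector-valued function that decays exponentially together with its derivatives and has $\Pi_+\Psi(0)=0$. Apply (5) to $\psi_j=\Psi(j\delta)$, and let $n\to\infty$ and then $\delta\to0$. This gives

$$
\|\Psi\|_{L^2(0,\infty)}\le K\,\|(\partial_s+D)\Psi\|_{L^2(0,\infty)} .
\tag{12}
$$

For any unit vector $\chi$, the vector $\psi=(w\chi,\chi)/\sqrt2$ lies in the positive spectral subspace of $D$, and $\|\Pi_+\psi\|=\frac12\|(1+w)\chi\|$. Insert

$$
\Psi(s)=e^{-sD}\psi-e^{-s}\Pi_+\psi
$$

into (12). The first term has $L^2$ norm at least $(2\|D\|)^{-1/2}$ and is annihilated by $\partial_s+D$. Hence

$$
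\|D\|^{-1/2}\le\tfrac12\big[1+K(1+\|D\|)\big]\,\|(1+w)\chi\| .
$$

So $-1$ is not in the spectrum of $w$. Since $x$ is invertible, the polar factor can be approximated in norm by polynomials. In the absence of outliers this gives $\|W-1\|\to\|w-1\|$. We have obtained the following result.

**Theorem 1.** *Under the assumptions of section 2, let $t>1$. Then $\theta_*=\max\{|\theta|:\theta\in\mathrm{supp}\,\mu\}$ is less than $\pi$. If there are no outliers, then $\max_j|\theta_j|\to\theta_*$ almost surely.*

## 4 Spectral flow for $T<T_c$

Let $t<1$. The rotation $c\to e^{i\phi}c$ preserves the joint distribution of $a$ and $c$. We will show that it drives a nonzero current of eigenphases through every point of the circle, which is impossible across a gap.

We use the following theorem of Haagerup and Larsen [13]. The operator $a^{-1}c$ is $R$-diagonal. Its Brown measure $\nu$ is rotation invariant, its support has outer radius $\|a^{-1}c\|_2=1/t$, and it gives no mass to any circle of radius in $(0,1/t)$. In particular,

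$$
J:=\nu(|z|>1)>0,\qquad\nu(|z|=1)=0 .
$$

For complex $s$ put $x_s=a+e^sc$ and $\mathcal L_\eta(s)=\frac12\tau\log(x_s^*x_s+\eta^2)$. This function depends only on $\mathrm{Re}\,s$, so its second derivative along the real axis equals its Laplacian. Differentiation gives, for real $s$,

$$
\mathcal L_\eta'(0)=\mathrm{Re}\,\tau\big[(x^*x+\eta^2)^{-1}x^*c\big],\qquad \mathcal L_\eta''(s)=2B_\eta(s),
\tag{13}
$$

where

$$
B_\eta(s)=\eta^2e^{2s}\,\tau\big[(x_sx_s^*+\eta^2)^{-1}c\,(x_s^*x_s+\eta^2)^{-1}c^*\big]\ge0 .
$$

By multiplicativity of the Fuglede–Kadison determinant, the convex functions $\mathcal L_\eta$ converge as $\eta\to0$ to

$$
\tau\log a+\int\log_+(e^s|z|)\,d\nu(z).
$$

This limit is differentiable at $s=0$, with derivative $J$. By convexity, $\mathcal L'_\eta(s)\to J$ whenever $\eta\to0$ and $s\to0$.

For $0\le s\le\eta\le1$ we have $\|x_s-x\|=O(\eta)$. Thus $x_s^*x_s+\eta^2$ is at most a constant times $x^*x+\eta^2$, and likewise for $x_sx_s^*+\eta^2$. It follows that $B_\eta(0)\le KB_\eta(s)$, where $K$ now denotes constants independent of $\eta$ and $s$. Integrating over $s$ gives

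$$
\eta B_\eta(0)\le K\big[\mathcal L_\eta'(\eta)-\mathcal L_\eta'(0)\big]\longrightarrow0 .
\tag{14}
$$

This estimate controls the motion of the regularized polar factor $b$ of (3). Let a dot denote $d/d\phi$ at $\phi=0$. The operator $b$ is the upper right block of $F(D)$, with $F(y)=y/\sqrt{y^2+\eta^2}$. Let $\mathsf n$ be the joint spectral measure of left and right multiplication by $D$ in the vector $\dot D\in L^2(\tau)$. The divided difference formula for the derivative of $F(D)$ reads

$$
\|\dot b\|_2^2=\int\left|\frac{F(y)-F(y')}{y-y'}\right|^2d\mathsf n(y,y') .
$$

The divided difference is at most $K/(\max(|y|,|y'|)+\eta)$. The spectral projection of $D$ on $[-y,y]$ is at most $2y^2(D^2+y^2)^{-1}$. By (14),

$$
\mathsf n([-y,y]^2)\le4y^2B_y(0)=o(y)\qquad(y\to0).
$$

Since $\mathsf n$ is a finite measure,

$$
\|\dot b\|_2^2\le K\int_0^\infty\frac{\mathsf n([-y,y]^2)}{(y+\eta)^3}\,dy=o(1/\eta).
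$$

Together with (3), this gives

$$
\varepsilon_\eta:=\|w-b\|_2\,\|\dot b\|_2\longrightarrow0 .
\tag{15}
$$

The Fourier coefficients of the current are $j_n=\tau(w^{n-1}\dot b)$, $n\in\mathbb Z$. In a trace containing one factor $\dot b$ or $\dot b^*$, each replacement of $b$ by $w$ costs at most $\varepsilon_\eta$. For $n\ge1$, neither $\tau(b^n)$ nor $\tau((b^*)^{n+1}b)$ depends on $\phi$. Differentiating them gives

$$
|j_n|\le(n-1)\varepsilon_\eta,\qquad \big|j_{-n}+(n+1)\overline{j_n}\big|\le(n+1)(n+2)\varepsilon_\eta .
$$

To find $j_0$, write $b=xk$ with $k=(x^*x+\eta^2)^{-1/2}$. Then

$$
\tau(b^*\dot b)=i\tau(k^2x^*c)+\tau(kx^*x\dot k),
$$

and the last term is real. By (13), $|\mathrm{Im}\,j_0-\mathcal L_\eta'(0)|\le\varepsilon_\eta$. For every smooth real function $f$ on the circle we can now sum the Fourier series, with the result

$$
\lim_{\eta\to0}\mathrm{Im}\,\tau\big[f(w)w^*\dot b\big]=J\int_{-\pi}^{\pi}f(e^{i\theta})\frac{d\theta}{2\pi}.
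\tag{16}
$$

If the spectrum of $w$ missed an arc, we could take a nonzero $f\ge0$ supported there. The left side of (16) would vanish and the right side would be positive. This proves the second half of the dichotomy.

**Theorem 2.** *Under the assumptions of section 2, let $t<1$. Then the support of $\mu$ is the whole circle.*

At $t=1$ the answer depends on the ensemble. If $c$ is a Haar unitary and $a=1$, the support is the half circle $|\theta|\le\pi/2$. For the Gaussian model we will find that it is the whole circle.

## 5 Moments of the Gaussian model

From here on, $C$ has the weight $e^{-N\mathrm{Tr}\,C^\dagger C}$ and $A=t>0$. Complex conjugation preserves this ensemble, so $\mu$ is even in $\theta$. It therefore suffices to find the law of $h=t(w+w^*)$.

Let $\rho$ be the spectral density of $|x|$ on $[0,\infty)$. Put

$$
G(z)=\int\frac{\rho(\lambda)\,d\lambda}{z-\lambda},\qquad\mathcal G(z)=\tau(z-D)^{-1}=\tfrac12\big[G(z)-G(-z)\big].
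$$

The known cubic equation for the resolvent [1] states that $\omega=\mathcal G(z)-z$ solves

$$
Z(\omega)=z,\qquad Z(\omega):=\frac{\omega}{t^2-\omega^2}-\omega .
\tag{17}
$$

In polynomial form this is $\omega^3+z\omega^2+(1-t^2)\omega-zt^2=0$, so the three roots add up to $-z$. The density $\rho$ is bounded, compactly supported and Hölder continuous on $[0,\infty)$. Thus $G$ is continuous in the closed upper half-plane, apart from at most a logarithmic singularity at zero.

In polar coordinates, the joint density of $P>0$ and $W$ relative to Lebesgue and Haar measure is proportional to

$$
\prod_{j,k}(\lambda_j+\lambda_k)\;e^{-N\mathrm{Tr}P^2+N\mathrm{Tr}\,PH},\qquad H=t(W+W^\dagger),
\tag{18}
$$

where the $\lambda_j$ are the eigenvalues of $P$. As in two-matrix models [19], varying $P$ at fixed $H$ gives a closed loop equation. The prefactor in (18) is the polynomial $\det(P\otimes1+1\otimes P)$, which vanishes on the boundary of the positive cone.

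Let $\phi$ be a polynomial with $\phi(0)=0$. Integration by parts along the vector field $\phi(P)H^n$ gives

$$
\left\langle\frac1N\mathrm{Tr}\,H^n\left[\frac1N\sum_j\left(\frac{\phi(P)-\phi(\lambda_j)}{P-\lambda_j}+\frac{2\phi(P)}{P+\lambda_j}\right)+(H-2P)\phi(P)\right]\right\rangle=0 .
\tag{19}
$$

The kernel $\phi(\lambda)/(\lambda+\lambda')$ is polynomially bounded, and it is continuous except at the origin, which has no limiting mass. All moments of $\|P\|$ are bounded in $N$. We may therefore take $N\to\infty$ in (19).

Define real functions $f_n$ by $\tau(\phi(|x|)h^n)=\int\phi f_n$ for all continuous $\phi$. Then $f_0=\rho$ and $|f_n|\le(2t)^n\rho$. Let $\mathcal Hf(\lambda)$ be the principal value of $\int f(\lambda')\,d\lambda'/(\lambda-\lambda')$. The divided difference in (19) contributes $\int\phi\,(f_n\mathcal H\rho+\rho\,\mathcal Hf_n)$. Since the polynomial $\phi$ is arbitrary apart from its value at zero, we obtain, for almost every $\lambda>0$,

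$$
f_{n+1}=uf_n-\rho\,\mathcal Hf_n,\qquad u(\lambda)=2\lambda-2\int\frac{\rho(\lambda')\,d\lambda'}{\lambda+\lambda'}-\mathcal H\rho(\lambda).
\tag{20}
$$

This recursion is solved by the factorization familiar from Spitzer's identity [20]. Let $F_n(z)=\int f_n(\lambda)\,d\lambda/(z-\lambda)$, and form the formal power series

$$
\mathcal E(z)=1-\sum_{n\ge0}\epsilon^{n+1}F_n(z).
$$

Put $k=u+i\pi\rho$. Since $F_n(\lambda+i0)=\mathcal Hf_n-i\pi f_n$, equation (20) says that all coefficients of $(1-\epsilon k)\,\mathcal E(\lambda+i0)$ are real. The same then holds for the logarithm of this series. If $\mathcal E_n$ is the coefficient of $\epsilon^n$ in $-\log\mathcal E$, this means that

$$
\mathrm{Im}\,\mathcal E_n(\lambda+i0)=-\frac1n\,\mathrm{Im}\,k(\lambda)^n
$$

on the support of $\rho$. Elsewhere on the real axis $\mathcal E_n$ is real.

Each $F_j$ lies in the Hardy spaces $H^q$, $1<q<\infty$, of the upper half-plane. The function $\mathcal E_n$ equals $F_{n-1}$ plus a linear combination of products of two or more $F_j$. It thus lies in $H^2$ and is the Cauchy transform of $-\mathrm{Im}\,\mathcal E_n/\pi$. Comparing the coefficients of $1/z$ at infinity gives $\tau(h^{n-1})=(\pi n)^{-1}\int\mathrm{Im}\,k^n$. Equivalently, for every real polynomial $\Phi$,

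$$
\tau\,\Phi'(h)=\frac1\pi\int_0^\infty\mathrm{Im}\,\Phi(k(\lambda))\,d\lambda .
\tag{21}
$$

The cubic equation simplifies $k$. Put $p_0=\sqrt{\max(t^2-1,0)}$. The function $Z$ maps $(p_0,t)$ increasingly onto $(0,\infty)$, and we call its inverse $p(\lambda)$. Where $\rho(\lambda)>0$, two roots of (17) are the nonreal numbers $\mathcal G(\lambda\pm i0)-\lambda$. The third must be $p(\lambda)$, and the sum of the roots gives $p(\lambda)=\lambda-2\,\mathrm{Re}\,\mathcal G(\lambda+i0)$. On the other hand, (20) reads $u=2\lambda-4\,\mathrm{Re}\,\mathcal G+\mathcal H\rho$. Therefore

$$
k(\lambda)=2p(\lambda)+G(\lambda-i0)\qquad\text{wherever }\rho(\lambda)>0 .
\tag{22}
$$

Where $\rho$ vanishes, both sides are real and contribute nothing to (21).

## 6 Exact evaluation of the eigenphase density

We now move the integral (21) to a contour on which the argument of $\Phi$ is real. Take $\omega=p+iq$ as the variable, and define

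$$
\kappa(\omega)=2\omega+G(Z(\omega)).
$$

From (17),

$$
\mathrm{Re}\,Z=p\left(\frac{t^2-|\omega|^2}{|t^2-\omega^2|^2}-1\right),\qquad
\mathrm{Im}\,Z=q\left(\frac{t^2+|\omega|^2}{|t^2-\omega^2|^2}-1\right).
\tag{23}
$$

Let $I=(-t,t)$ if $t<1$, and $I=(p_0,t)$ if $t\ge1$. Consider the region

$$
\mathcal R=\{\omega:\ p\in I,\ q>0,\ |t^2-\omega^2|^2<t^2-|\omega|^2\}.
$$

The difference $|t^2-\omega^2|^2-t^2+|\omega|^2$ increases strictly with $q^2$. At $q=0$ it equals $(t^2-p^2)(t^2-p^2-1)$, which is negative on $I$ and zero at its ends. So $\mathcal R$ lies between $I$ and an analytic arc $q=q(p)$ joining the ends of $I$. By (23), $Z$ maps $\mathcal R$ into the upper half-plane, and on the arc $Z=is$ with $s>0$. Hence $\kappa$ is analytic in $\mathcal R$ and across the arc.

Put $d=t^2-|\omega|^2$. Since $|t^2-\omega^2|^2=d^2+4t^2q^2$, the arc is given by

$$
d(1-d)=4t^2q^2=4t^2(t^2-p^2-d).
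$$

The larger root of this quadratic exceeds $t^2$ and must be discarded. Thus

$$
d(p)=\frac12\Big(1+4t^2-\sqrt{1+8t^2+16t^2p^2}\Big),\qquad s(p)=\frac{t^2-d}{t}\sqrt{\frac{1-d}{d}} .
\tag{24}
$$

Three properties of $\kappa$ are needed.

First, *$\kappa$ is real on the arc.* For $p\ne0$, the three roots of $Z=is$ are $\omega$ and $-\bar\omega$ in the upper half-plane, and $\mathcal G(is)-is$ in the lower one. Their sum gives $\mathcal G(is)=-2iq$, and by continuity this also holds at $p=0$. Since $\mathrm{Im}\,G(is)=\mathrm{Im}\,\mathcal G(is)$, the value of $\kappa$ on the arc is

$$
y(p)=2p-\int\frac{\lambda\,\rho(\lambda)\,d\lambda}{\lambda^2+s(p)^2}.
\tag{25}
$$

For $t\ge1$, formula (A.1) reduces this to

$$
y(p)=4p-2t .
\tag{26}
$$

Second, *$y$ is strictly increasing.* The function $\mathrm{Im}\,\kappa=2q+\mathrm{Im}\,G(Z)$ is bounded and harmonic in $\mathcal R$. It vanishes on the arc. Its boundary values on $I$ are nonpositive and not identically zero. It is therefore negative in $\mathcal R$, and by Hopf's lemma its outward normal derivative on the arc is positive. The Cauchy–Riemann equations then give $y'(p)>0$.

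Third, *the form $Z\,d\kappa$ is holomorphic at $\omega=\pm t$.* Near these points $1/Z=-2(\omega\mp t)+O((\omega\mp t)^2)$ and $G(Z)=1/Z+O(Z^{-2})$. Thus $\kappa=\pm2t+O((\omega\mp t)^2)$, and the zero of $d\kappa$ cancels the simple pole of $Z$.

Now take a small $\delta>0$ and put $p_+=t-\delta$. Put $p_-=-t+\delta$ if $t<1$, and $p_-=p_0$ otherwise. For $t<1$ the function $\kappa$ is real on $(-t,0)$, because $Z<0$ there. So in all cases (21) and (22) give

$$
\tau\,\Phi'(h)=-\frac1\pi\,\mathrm{Im}\int_{p_-}^{p_+}\Phi(\kappa(p+i0))\,dZ(p).
$$

Replace the segment by the path that rises vertically from $p_-$ to the arc, follows the arc, and descends to $p_+$. A logarithmic singularity of $\kappa$ at $p_0$ does not affect Cauchy's theorem. Then integrate by parts. The boundary terms are real, and the one at $p_-=p_0$ vanishes because $Z(p_0)=0$. By the third property, the vertical pieces disappear as $\delta\to0$. What remains is

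$$
\tau\,\Phi'(h)=\frac1\pi\int_I\Phi'(y(p))\,s(p)\,dy(p).
\tag{27}
$$

Hence $h$ has density $s(p)/\pi$ at the point $y(p)$. Finally we substitute $y=2t\cos\theta$ and use the symmetry of $\mu$.

**Theorem 3.** *Let $C$ have the weight $e^{-N\mathrm{Tr}\,C^\dagger C}$, and let $A=t>0$. The limiting eigenphase distribution has a density $\varrho$, given parametrically by*

$$
2t\cos\theta=y(p),\qquad\varrho(\theta)=\frac t\pi\,s(p)\,|\sin\theta|,\qquad p\in I,
\tag{28}
$$

*with $s$ and $y$ as in (24) and (25).*

*(i) For $t\ge1$ the support is $|\theta|\le\theta_*$, where $\cos^4(\theta_*/2)=1-t^{-2}$. On the support,*

$$
\varrho(\theta)=\frac{|\sin\theta|}\pi\,(t^2-d)\sqrt{\frac{1-d}d},\qquad
d=\frac12\Big(1+4t^2-\sqrt{1+8t^2+16t^4\cos^4\tfrac\theta2}\Big).
\tag{29}
$$

*(ii) For $t=1$ and $\theta\uparrow\pi$,*

$$
\varrho(\theta)\sim\frac{(\pi-\theta)^7}{24\sqrt3\,\pi}.
\tag{30}
$$

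*(iii) For $t<1$ the density has a positive limit at $\pi$. With $\zeta=\sqrt{1-t^2}$,*

$$
\varrho(\pi)^2=\frac1{2\pi^3}\Big[(1+4t^2)\arccos t-\frac{t\zeta}3(13+2t^2)\Big],
\tag{31}
$$

*and $\varrho(\pi)^2\sim8\zeta^7/(105\pi^3)$ as $t\uparrow1$.*

We still have to deduce (i)–(iii) from (28). For $t\ge1$, equation (26) gives $p=t\cos^2(\theta/2)$, and the range $p_0<p<t$ gives (i). At $t=1$ we have $1-d\sim4p^2/3$, $s\sim(1-d)^{3/2}$ and $p\sim(\pi-\theta)^2/4$, which gives (ii).

For (iii), let $p\downarrow-t$. Then $s\to\infty$, and (24) gives $s^2(t+p)\to(1+4t^2)/8t$. From (25) and (28),

$$
\varrho(\pi)^2=\frac t{\pi^2}\Big(t+\frac1{4t}-\int\lambda\rho(\lambda)\,d\lambda\Big).
$$

Formula (A.2) turns this into (31). The bracket in (31), divided by $1+4t^2$, vanishes at $t=1$ and has derivative $-16\zeta^5/[3(1+4t^2)^2]$. Hence

$$
\varrho(\pi)^2=\frac{8(1+4t^2)}{3\pi^3}\int_t^1\frac{(1-r^2)^{5/2}}{(1+4r^2)^2}\,dr ,
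$$

which shows both the positivity and the asymptotic form. This completes the proof.

The result can be checked in three limits. As $t\to0$, (28) tends to $1/2\pi$. For large $t$, (29) becomes a semicircle of radius $\sqrt2/t$, as first order perturbation theory predicts. Lastly, at fixed $P$ the ensemble (18) is that of Brézin and Gross [9], whose phase boundary in our normalization is $\int\rho(\lambda)\,d\lambda/\lambda=2t$. For $t\ge1$, (A.1) shows that this integral equals $2(t-\sqrt{t^2-1})$. Their criterion is thus met exactly at $t=1$.

## 7 Conclusions

In the quenched models of section 2, the chiral transition is also a transition in the position of the Dirac sea. Above $T_c$, the limiting angles between the interacting and the free sea stay away from a right angle. Below $T_c$, all angles occur. The threshold depends on the random and deterministic parts only through $\|c\|_2$ and $\|a^{-1}\|_2$.

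For the Gaussian model with the lowest Matsubara frequency, $\varrho(\pi)$ is an order parameter. Near the transition it is proportional to the power $7/2$ of the chiral condensate $\zeta$. The matrix $W$ is also the maximum likelihood estimate of a unitary matrix, here the identity, observed in Gaussian noise. For $t>1$, Theorems 1 and 3 give its error in operator norm:

$$
\|W-1\|\longrightarrow2\Big(1-\sqrt{1-t^{-2}}\Big)^{1/2}\qquad\text{almost surely.}
$$

The exponents $7$ and $7/4$ have been derived only for this model. The example after Theorem 2 shows that they cannot hold for every ensemble, and their range of validity is open. Counting levels with (30) suggests that, at $T_c$, the eigenphases nearest to $\pi$ lie at a distance of order $N^{-1/8}$. We have not proved this, and the correlations on that scale remain to be found.

## Appendix A: Two integrals of the spectral density

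On the imaginary axis, (17) gives the parametrization

$$
v=\frac{\xi}{t^2+\xi^2},\qquad\eta=\xi-v
$$

of the function (2). For $t<1$, the range $\eta>0$ corresponds to $\xi>\zeta$. For $t\ge1$, the map $\xi\mapsto\eta$ is an increasing bijection of the real line, with $v$ extended as an odd function of $\eta$.

Let $t\ge1$ and $\mathrm{Re}\,z>0$. The equation $Z(\omega)=z$ has exactly one root $\omega_z$ in the right half-plane. Indeed, no root can lie on the imaginary axis, and for large $z$ the roots are near $t$, $-t$ and $-z$. With $\omega=i\xi$ we have $\eta=iZ(\omega)$ and $v=-i(Z+\omega)$. Therefore

$$
\int\frac{\rho(\lambda)\,d\lambda}{z+\lambda}=\frac1\pi\int_{-\infty}^\infty\frac{v(\eta)\,d\eta}{\eta-iz}=\frac1{\pi i}\int_{-i\infty}^{i\infty}\frac{Z+\omega}{Z-z}\,dZ(\omega).
$$

The last integrand decays as $\omega^{-2}$ and equals $dZ+(z+\omega)\,d\log(Z-z)$. Its residues in the right half-plane are $z+\omega_z$ at $\omega_z$ and $-(z+t)$ at $t$. Closing the contour to the right gives $2(t-\omega_z)$. As $z\to is(p)$, the root $\omega_z$ tends to $p+iq(p)$. Taking real parts, we obtain

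$$
\int\frac{\lambda\,\rho(\lambda)\,d\lambda}{\lambda^2+s(p)^2}=2(t-p),\qquad t\ge1,\quad p\in I.
\tag{A.1}
$$

For the first moment we use $\int\lambda\rho\,d\lambda=\frac2\pi\int_0^\infty(1-\eta v)\,d\eta$ and the primitive

$$
\int(1-\eta v)\,d\eta=\Big(t+\frac1{4t}\Big)\arctan\frac\xi t-\frac54v+\frac12\xi v^2-\frac13v^3 .
$$

For $t<1$ the lower limit is $\xi=v=\zeta$. This gives

$$
t+\frac1{4t}-\int\lambda\rho(\lambda)\,d\lambda=\frac2\pi\Big[\Big(t+\frac1{4t}\Big)\arccos t-\frac54\zeta+\frac16\zeta^3\Big].
\tag{A.2}
$$
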